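\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\z}{\mathbf{z}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Forecast Error Proof for\\ Semiparametric Local Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the semiparametric local projection estimator of
Gon\c{c}alves, Herrera, Kilian, Pesavento and Kelanemer Holban (2026) is
asymptotically linear and normal. In their structural model, the first-order
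effect on the score of errors in the nuisance functions is a multi-step
forecast error. Its autocovariances vanish beyond the response horizon, so
there is no need to bound them by mixing inequalities. Cross-fitting is handled
from the definition of the $\beta$-mixing coefficient, without coupling. The
only outside result is the classical central limit theorem, applied to the true
score. The proof shows that mean square consistency of the nuisance estimators
can replace $L_q$ consistency for $q>2$. With the original $q>2$, a change in
one step gives the theorem without the structural model.

\medskip
\noindent JEL codes: C14, C22, C32

\noindent Keywords: local projection, double machine learning, cross-fitting,
forecast error, absolute regularity.
\end{abstract}

\section{Introduction}

Nonlinear impulse responses can be estimated at the parametric rate even when
the form of the nonlinearity is unknown. \citet{GHKPK}, henceforth GHKPK, show
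this for an estimator that averages a doubly robust score over blocks of the
sample and fits the nuisance functions on distant blocks. Their main result,
Theorem 5.1, states that the estimator agrees to first order with the average
of the true scores and hence is asymptotically normal.

With independent data, such results take little more than a variance
calculation and the Cauchy--Schwarz inequality \citep{CCDDHNR,CNS}. Serial
dependence adds two layers to the proof in GHKPK. Lemma A.6 of \citet{SGCT},
which rests on Strassen's coupling, is used to replace the fitted functions by
nonrandom sequences in each of three remainders. The autocovariances of two of
these remainders are then bounded at every lag by a mixing inequality and
summed. This second layer is the reason why the nuisance estimators must
converge in $L_q$ for some $q>2$.

In this paper, we remove both layers. The main observation is that the change
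of variables behind the Riesz representer remains valid conditionally on the
whole past, as does the orthogonality of the regression residual. The part of
the score that is linear in the nuisance errors is therefore unpredictable at
date $t-1$. Since it is known at date $t+h$, its autocovariances beyond lag $h$
are zero, and one application of Cauchy--Schwarz bounds its contribution. To
pass to the fitted functions, we only need to bound the probability of one
event per block, which the definition of $\beta$-mixing does directly. The
result is GHKPK's theorem with $q=2$ now permitted, together with an explicit
finite-sample bound.

Our argument has several antecedents. The algebraic expansion of the score is
standard and is the one GHKPK use. The finite memory of multi-step forecast
errors is familiar from \citet{HH} and \citet{Jorda}. Closest to our use of it
are GHKPK's Remarks 3 and 4 and \citet{BW}. Remark 3 notes that assuming an
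unpredictable regression residual helps to dispense with the $L_q$ condition on
the Riesz representer, but it retains that condition for the conditional mean.
Remark 4 drops the latter for an i.i.d.\ regressor without controls. \citet{BW}
work with $L_2$ rates for a discrete treatment under an assumption of
sequential conditional exogeneity, and handle cross-fitting by Berbee's
coupling. What we add is that the model of GHKPK already implies the required
unpredictability, for both nuisance functions and with lagged controls. Our
comparison of separated blocks with independent ones is the classical device of
\citet{Eberlein} and \citet{Yu94}, which we prove in the form needed.
\citet{Lunde} uses the same total variation idea to justify sample splitting.
Among later papers, \citet{YCDL} treat local projections with instruments by
coupling, and \citet{Niko} extends the theorem of GHKPK to a continuum of shock
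sizes and to unbounded density ratios, keeping $L_q$ conditions with $q>2$.

Section~\ref{sec:frame} sets out the model, and Section~\ref{sec:ident} derives
its conditional moment restrictions. Section~\ref{sec:est} contains the
theorem. Section~\ref{sec:controls} covers control variables whose dynamics are
not modeled, and Section~\ref{sec:conc} concludes. Complete proofs are in
Appendices~\ref{app:A}--\ref{app:C}.

\section{Framework}\label{sec:frame}

Write $z_t=(x_t,y_t)'$ for the data, $\z_{t-1}=(z_{t-1},\ldots,z_{t-p})$ for the
controls and $\F^{t}=\sigma(z_s:s\le t)$ for the history. The model of GHKPK is
\begin{equation}\label{eq:model}
x_t=\phi(\z_{t-1})+\varepsilon_{1t},\qquad
y_t=\mu(x_t,\z_{t-1},\varepsilon_{2t}),
\end{equation}
with $\phi$ and $\mu$ unknown. The shocks
$\varepsilon_t=(\varepsilon_{1t},\varepsilon_{2t})'$ are i.i.d.\ and have
independent components. As usual, the system runs forward in time, so that
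$(\varepsilon_s)_{s\ge t}$ is independent of $\F^{t-1}$. The data are strictly
stationary and $y_t$ is integrable.

Fix a horizon $h\ge0$ and a shock size $\delta$. We suppress both in the
notation where possible and put
\[
\xi_t=(x_t,\z_{t-1}),\qquad \xi_t^\delta=(x_t+\delta,\z_{t-1}),\qquad
w_t=(y_{t+h},\xi_t).
\]
Recursive substitution in \eqref{eq:model} gives $y_{t+h}=m(\xi_t,\nu_t)$ for
some function $m$, where
$\nu_t=(\varepsilon_{2t},\varepsilon_{t+1},\ldots,\varepsilon_{t+h})$. Adding
$\delta$ to $\varepsilon_{1t}$ turns $\xi_t$ into $\xi_t^\delta$ and leaves
$\nu_t$ unchanged.

\begin{definition}\label{def:arf}
The average response at horizon $h$ is
$\theta_0=E[m(\xi_t^\delta,\nu_t)-m(\xi_t,\nu_t)]$.
\end{definition}

\section{Identification}\label{sec:ident}

There are two nuisance functions. The first is the regression
$g_0(\xi_t)=E(y_{t+h}\mid\xi_t)$, with residual $e_{t+h}=y_{t+h}-g_0(\xi_t)$.
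The second is the Riesz representer $\alpha_0$, defined from the conditional
density $f_0$ of $x_t$ given $\z_{t-1}$ by\footnote{Equation \eqref{eq:alpha}
includes the requirement that the shifted density vanish where the original one
does. GHKPK impose this support condition in their Section 4, and it is
implicit in their equation (5).}
\begin{equation}\label{eq:alpha}
f_0(x-\delta\mid z)=\{1+\alpha_0(x,z)\}\,f_0(x\mid z).
\end{equation}
For a candidate pair $\eta=(g,\alpha)$, the doubly robust score at $\theta_0$ is
\[
\psi_t(\eta)=g(\xi_t^\delta)-g(\xi_t)+\alpha(\xi_t)\{y_{t+h}-g(\xi_t)\}-\theta_0 .
\]
We write $\eta_0=(g_0,\alpha_0)$.

\begin{proposition}\label{prop:ident}
Suppose that \eqref{eq:model} and \eqref{eq:alpha} hold with $\alpha_0$
bounded. Then, whenever $u(\xi_t)$ is integrable,
\begin{align}
E[u(\xi_t^\delta)\mid\F^{t-1}]
 &=E[\{1+\alpha_0(\xi_t)\}u(\xi_t)\mid\F^{t-1}],\label{eq:shift}\\
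E[e_{t+h}\mid x_t,\F^{t-1}]&=0,\label{eq:resid}\\
E[g_0(\xi_t^\delta)-g_0(\xi_t)]&=\theta_0.\label{eq:ident}
\end{align}
In particular, $E\psi_t(\eta_0)=0$.
\end{proposition}

Equation \eqref{eq:ident} is the identification formula of GHKPK. Their proof
of asymptotic normality uses \eqref{eq:shift} only after taking expectations,
and \eqref{eq:resid} only conditionally on $\xi_t$. The simplification below
comes from keeping $\F^{t-1}$ in both.

\section{Estimation and inference}\label{sec:est}

Let $T=Kn$ with $K\ge4$ fixed, and let $I_\ell=\{(\ell-1)n+1,\ldots,\ell n\}$.
The pair $\hat\eta_\ell=(\hat g_\ell,\hat\alpha_\ell)$ is fitted on the
observations $w_t$ in the blocks $I_j$ with $|j-\ell|\ge2$.\footnote{Fitted
functions are taken to be jointly measurable in the training data and in their
argument, and the events in Assumption~\ref{as:learn} to be measurable.} The
neighbors-left-out estimator is
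\[
\hat\theta=\frac1T\sum_{\ell=1}^K\sum_{t\in I_\ell}
\Bigl[\hat g_\ell(\xi_t^\delta)-\hat g_\ell(\xi_t)
+\hat\alpha_\ell(\xi_t)\{y_{t+h}-\hat g_\ell(\xi_t)\}\Bigr].
\]

For random elements $X$ and $Y$, let
$\beta(X,Y)=E\sup_S|P(Y\in S\mid X)-P(Y\in S)|$, the supremum being over
measurable sets. The mixing coefficient $\beta(j)$ is the value for
$X=(z_s)_{s\le0}$ and $Y=(z_s)_{s\ge j}$. We write $\|\cdot\|_s$ for the $L_s$
norm. The following conditions involve an exponent $q\ge2$. For $q>2$ they are
Assumptions 1--3 of GHKPK.

\begin{assumption}\label{as:mix}
The process $\{z_t\}$ is strictly stationary, and $\beta(j)=O(e^{-cj})$ for
some $c>0$.
\end{assumption}

\begin{assumption}\label{as:mom}
There are finite constants $\bar\alpha$, $\bar\sigma$ and $\epsilon>0$ such
that (i) $|\alpha_0|\le\bar\alpha$,
(ii) $E(|e_{t+h}|^q\mid\xi_t)\le\bar\sigma^q$, and
(iii) $\|\psi_t(\eta_0)\|_{2+\epsilon}<\infty$.
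\end{assumption}

\begin{assumption}\label{as:learn}
There are nonrandom sets $\mathcal H_T=\mathcal G_T\times\mathcal A_T$ with
$\pi_T=\max_\ell P(\hat\eta_\ell\notin\mathcal H_T)\to0$ whose radii
\[
r_{g,s}=\sup_{g\in\mathcal G_T}\|(g-g_0)(\xi_t)\|_s,\qquad
r_{\alpha,s}=\sup_{\alpha\in\mathcal A_T}\|(\alpha-\alpha_0)(\xi_t)\|_s
\]
satisfy (i) $r_{g,q}+r_{\alpha,q}\to0$ and
(ii) $\sqrt T\,r_{g,2}\,r_{\alpha,2}\to0$ as $T\to\infty$.
\end{assumption}

By Jensen's inequality, the conditions are weakest at $q=2$.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}--\eqref{eq:alpha}, let
Assumptions~\ref{as:mix}--\ref{as:learn} hold for some $q\ge2$. Then
\[
\sqrt T(\hat\theta-\theta_0)=\frac1{\sqrt T}\sum_{t=1}^T\psi_t(\eta_0)+o_p(1)
\to_d N(0,V),\qquad
V=\sum_{j\in\mathbb Z}E[\psi_0(\eta_0)\psi_j(\eta_0)].
\]
\end{theorem}

Appendix~\ref{app:B} gives the proof. It concerns a single remainder,
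\[
R_\ell(\eta)=\frac1{\sqrt n}\sum_{t\in I_\ell}\{\psi_t(\eta)-\psi_t(\eta_0)\},
\]
because the $o_p(1)$ term in the theorem equals
$K^{-1/2}\sum_\ell R_\ell(\hat\eta_\ell)$. We show that, for $\tau>0$ and
$n>p+h$,
\begin{equation}\label{eq:bound}
P(|R_\ell(\hat\eta_\ell)|>\tau)\le\rho_T/\tau+2\beta(n-p-h)+\pi_T,
\end{equation}
where
$\rho_T=\sqrt{2h+1}\,\{2(1+\bar\alpha)r_{g,2}+\bar\sigma r_{\alpha,2}\}
+\sqrt n\,r_{g,2}\,r_{\alpha,2}$.

\begin{remark}
By \eqref{eq:bound}, the linear expansion needs only $\beta(j)\to0$, at any
speed. The mixing rate and Assumption~\ref{as:mom}(iii) serve only the central
limit theorem for the true score, for which
$\sum_j\beta(j)^{\epsilon/(2+\epsilon)}<\infty$ is enough.
\end{remark}

\begin{remark}
The true score is in general not a forecast error. Its conditional mean given
$\F^{t-1}$ is $E[g_0(\xi_t^\delta)-g_0(\xi_t)\mid\z_{t-1}]-\theta_0$, which may
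be persistent, so the series for $V$ cannot be cut off at lag $h$. This
persistent component cancels in $\psi_t(\eta)-\psi_t(\eta_0)$.
\end{remark}

\section{Additional control variables}\label{sec:controls}

GHKPK mention that $\z_{t-1}$ may include further predetermined variables. If
their dynamics are unrestricted, \eqref{eq:resid} can fail. One may also wish
to read their theorem as a statement about the functional in \eqref{eq:ident},
with no structural model behind it. Both cases are covered under the original
condition $q>2$. Here $z_t$ denotes the vector of all observed series, and the
controls $\z_{t-1}$ may be any fixed function of $(z_{t-p},\ldots,z_t)$.

\begin{proposition}\label{prop:free}
Suppose that \eqref{eq:alpha} and \eqref{eq:ident} hold, but not necessarily
\eqref{eq:model}. Under Assumptions~\ref{as:mix}--\ref{as:learn} with $q>2$,
the conclusion of Theorem~\ref{thm:main} remains true.
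\end{proposition}

Only one inequality in the proof has to be replaced, and the uniform
boundedness principle supplies the replacement (Appendix~\ref{app:C}). Formula
\eqref{eq:ident} still describes the average response if $\varepsilon_{1t}$
enters $x_t$ additively and is independent of the vector formed by the controls
and the other determinants of $y_{t+h}$, as in GHKPK. Our proof of
\eqref{eq:ident} uses no other feature of the model.

\section{Concluding remarks}\label{sec:conc}

The structure that identifies the average response also makes the first-order
effect of nuisance errors unpredictable. As a result, the analysis of the
estimator is that of the i.i.d.\ case with two changes: a factor $2h+1$ in one
variance bound, and an added probability of $2\beta(n-p-h)$. Like GHKPK, we
have kept the horizon fixed. Since \eqref{eq:bound} is explicit in $h$, it may
be useful in studying horizons that grow with the sample.

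\section*{Appendix}
\appendix

\section{Proof of the result in Section~\ref{sec:ident}}\label{app:A}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
Let $U$ be independent of $\varepsilon_{1t}$ and contain $\z_{t-1}$. Given $U$,
the law of $x_t=\phi(\z_{t-1})+\varepsilon_{1t}$ depends only on $\z_{t-1}$, so
its density is $f_0(\cdot\mid\z_{t-1})$. A change of variables and
\eqref{eq:alpha} give
\begin{equation}\label{eq:cv}
E[F(x_t+\delta,U)\mid U]=\int F(x,U)f_0(x-\delta\mid\z_{t-1})\,dx
=E[\{1+\alpha_0(\xi_t)\}F(x_t,U)\mid U].
\end{equation}
This holds for $F\ge0$ and, as $\alpha_0$ is bounded, whenever $F(x_t,U)$ is
integrable. Taking $U=(z_s)_{s<t}$ proves \eqref{eq:shift}. Taking
$U=(\z_{t-1},\nu_t)$ and $F=m$ gives
$\theta_0=E[\alpha_0(\xi_t)y_{t+h}]=E[\alpha_0(\xi_t)g_0(\xi_t)]$, which is
\eqref{eq:ident} by \eqref{eq:shift} with $u=g_0$.

Since $\nu_t$ is independent of $(x_t,\F^{t-1})$, the conditional expectation
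$E[m(\xi_t,\nu_t)\mid x_t,\F^{t-1}]$ is a function of $\xi_t$ alone. It
therefore equals $g_0(\xi_t)$, which is \eqref{eq:resid}. Together,
\eqref{eq:resid} and \eqref{eq:ident} give $E\psi_t(\eta_0)=0$.
\end{proof}

\section{Proof of the result in Section~\ref{sec:est}}\label{app:B}

We quote one result, the central limit theorem of \citet{Ibr}; see also
\citet[Theorem 18.5.3]{IL}. It is usually stated for the strong mixing
coefficients, which are no larger than the $\beta$-mixing ones.

\begin{lemma}[Ibragimov]\label{lem:clt}
Let $\{X_t\}$ be strictly stationary with mean zero and $\beta$-mixing
coefficients $\beta_X(j)$. Suppose that $\|X_0\|_{2+\epsilon}<\infty$ and
$\sum_j\beta_X(j)^{\epsilon/(2+\epsilon)}<\infty$ for some $\epsilon>0$. Then
$\sigma^2=\sum_{j\in\mathbb Z}E(X_0X_j)$ converges, the variance of
$n^{-1/2}\sum_{t=1}^nX_t$ tends to $\sigma^2$, and
$n^{-1/2}\sum_{t=1}^nX_t\to_dN(0,\sigma^2)$.
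\end{lemma}

When $\sigma^2=0$, the last claim follows from the convergence of the variance.
Because $w_t$ is a function of $(z_{t-p},\ldots,z_{t+h})$, its mixing
coefficient at lag $j>p+h$ is at most $\beta(j-p-h)$. Under
Assumption~\ref{as:mix}, the lemma thus applies to every centered function of
$w_t$ with more than two moments.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a fixed pair.} Fix $\eta=(g_0+u,\alpha_0+v)\in\mathcal H_T$.
Multiplying out,
\[
\psi_t(\eta)-\psi_t(\eta_0)=\lambda_t-u(\xi_t)v(\xi_t),\qquad
\lambda_t=u(\xi_t^\delta)-\{1+\alpha_0(\xi_t)\}u(\xi_t)+v(\xi_t)e_{t+h}.
\]
For $2\le s\le q$, applying \eqref{eq:shift} to $|u|^s$ gives
$E|u(\xi_t^\delta)|^s\le(1+\bar\alpha)E|u(\xi_t)|^s$. By
Assumption~\ref{as:mom}(i) and (ii), it follows that
\begin{equation}\label{eq:size}
\|\lambda_t\|_s\le2(1+\bar\alpha)r_{g,s}+\bar\sigma r_{\alpha,s}.
\end{equation}
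By \eqref{eq:shift} and \eqref{eq:resid}, $E(\lambda_t\mid\F^{t-1})=0$. For
$j>h$, the variable $\lambda_{t-j}$ is $\F^{t-1}$-measurable, so
$E(\lambda_t\lambda_{t-j})=0$. Each $\lambda_t$ is thus correlated with at most
$2h+1$ terms of the sequence, and Cauchy--Schwarz yields
\begin{equation}\label{eq:var}
\Bigl\|\frac1{\sqrt n}\sum_{t\in I_\ell}\lambda_t\Bigr\|_2
\le\sqrt{2h+1}\,\|\lambda_1\|_2 .
\end{equation}
Also, $E|u(\xi_t)v(\xi_t)|\le r_{g,2}\,r_{\alpha,2}$. With \eqref{eq:size} for
$s=2$, we conclude that
\begin{equation}\label{eq:fixed}
E|R_\ell(\eta)|\le\rho_T\quad\text{for every }\eta\in\mathcal H_T .
\end{equation}

\emph{Step 2: the fitted pair.} The integrals of a function with values in
$[0,1]$ under two probability measures $Q$ and $Q'$ differ by at most
$\sup_S|Q(S)-Q'(S)|$, as one sees by integrating over its level sets. Apply
this to the conditional law of $Y$ given $X$ and the marginal law $P_Y$. The
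definition of $\beta(X,Y)$ then gives
\begin{equation}\label{eq:tv}
EF(X,Y)\le E\int F(X,y)\,P_Y(dy)+\beta(X,Y)\qquad\text{for }0\le F\le1 .
\end{equation}

Let $B=(w_t)_{t\in I_\ell}$, and let $A$ and $C$ be the training observations
before and after $I_\ell$, an empty collection being a constant.\footnote{If
the learner is randomized, include its seed in $A$. A seed independent of the
data changes neither of the coefficients that follow.} Since $n$ dates are left
out on each side, $\beta(A,B)$ and $\beta((A,B),C)$ are both at most
$\beta(n-p-h)$. Let $F(A,B,C)$ be the indicator of the event
$\{\hat\eta_\ell\in\mathcal H_T,\ |R_\ell(\hat\eta_\ell)|>\tau\}$. Using
\eqref{eq:tv} to integrate out first $C$ and then $B$, we obtain by Fubini's
theorem
\[
EF(A,B,C)\le\iint EF(a,B,c)\,P_A(da)\,P_C(dc)+2\beta(n-p-h).
\]
The training values $(a,c)$ determine a nonrandom pair $\eta$. If
$\eta\notin\mathcal H_T$, then $F(a,B,c)=0$. Otherwise
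$EF(a,B,c)=P(|R_\ell(\eta)|>\tau)\le\rho_T/\tau$ by \eqref{eq:fixed}. Adding
$P(\hat\eta_\ell\notin\mathcal H_T)\le\pi_T$ proves \eqref{eq:bound}.

\emph{Step 3: conclusion.} The right side of \eqref{eq:bound} tends to zero by
Assumptions~\ref{as:mix} and \ref{as:learn}. As $K$ is fixed,
\[
\sqrt T(\hat\theta-\theta_0)-\frac1{\sqrt T}\sum_{t=1}^T\psi_t(\eta_0)
=\frac1{\sqrt K}\sum_{\ell=1}^KR_\ell(\hat\eta_\ell)=o_p(1).
\]
Lemma~\ref{lem:clt} applies to $X_t=\psi_t(\eta_0)$ by
Proposition~\ref{prop:ident} and Assumption~\ref{as:mom}(iii), and gives the
normal limit.
\end{proof}

\section{Proof of the result in Section~\ref{sec:controls}}\label{app:C}

The uniform boundedness principle \citep[Theorem 5.8]{Rudin} says that bounded
linear maps $S_n$ from a Banach space to a normed space satisfy
$\sup_n\|S_n\|<\infty$ if $\sup_n\|S_nf\|<\infty$ for each $f$.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:free}]
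Equation \eqref{eq:cv} with $U=\z_{t-1}$ and the equality
$E(e_{t+h}\mid\xi_t)=0$ hold by the definitions of $f_0$, $\alpha_0$ and $g_0$.
With \eqref{eq:ident}, they give $E\lambda_t=0$, $E\psi_t(\eta_0)=0$ and
\eqref{eq:size}. The only other use of \eqref{eq:model} in Appendix~\ref{app:B}
was in \eqref{eq:var}.

To replace it, let $S_nf=n^{-1/2}\sum_{t=1}^n\{f(w_t)-Ef(w_t)\}$. This is a
linear map of norm at most $2\sqrt n$ from $L_q(P_{w_1})$ to $L_2(P)$. Since
$q>2$, Lemma~\ref{lem:clt} shows that $\|S_nf\|_2$ converges for each $f$.
Hence $M=\sup_n\|S_n\|<\infty$, and by stationarity the left side of
\eqref{eq:var} is at most $M\|\lambda_1\|_q$. By \eqref{eq:size} with $s=q$,
the bound \eqref{eq:fixed} holds with $\rho_T$ replaced by
\[
M\{2(1+\bar\alpha)r_{g,q}+\bar\sigma r_{\alpha,q}\}
+\sqrt n\,r_{g,2}\,r_{\alpha,2},
\]
which tends to zero by Assumption~\ref{as:learn}. Steps 2 and 3 apply without
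change.
\end{proof}

\end{document}
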